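# A Convergent Algorithm for Tikhonov Regularized Nonnegative Matrix Factorization with an L-Curve Parameter for Every Row and Column

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mirzal proposed an algorithm for Tikhonov regularized nonnegative matrix factorization (NMF) in which every row and column has its own regularization parameter, updated by the L-curve rule. His main theorem asserts that the factors and the parameters converge together. We show that this fails for the initial parameter values he prescribes, and we prove a corrected theorem with stronger conclusions. We add two safeguards and scale the L-curve slopes by a common factor $t$, which is found automatically. For every nonnegative matrix, after an arbitrarily small random rescaling of its rows, columns and slopes, the whole sequence then almost surely converges, from every admissible start. The limit satisfies the optimality conditions and all the parameter equations. For small $t$ we also obtain a path length of $O(\log(1/t))$, a polynomial rate, and a bound of $O(1/s)$ on the number of iterates whose optimality residual exceeds $s$. The proof needs no Lyapunov function, convexity, or boundedness assumption.

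## I. INTRODUCTION

Nonnegative matrix factorization approximates a matrix $\mathbf A\in\mathbb R_+^{M\times N}$ by a product of $\mathbf B\in\mathbb R_+^{M\times R}$ and $\mathbf C\in\mathbb R_+^{R\times N}$. The usual measure of fit is

$$f(\mathbf B,\mathbf C)=\tfrac12\|\mathbf A-\mathbf{BC}\|_F^2. \tag{1}$$

Tikhonov penalties stabilize the factors, but their weights have to be chosen. Mirzal [1] gave a separate weight to each row of $\mathbf B$ and each column of $\mathbf C$. He updated the factors by Lin's modification [3] of the Lee–Seung rules [2], and the $M+N$ weights by the L-curve iteration of Oraintara et al. [8]. Theorem 12 of [1] states that, for suitable initial weights, the factors converge to a Karush–Kuhn–Tucker (KKT) point and the weights converge to the L-corners. Zero is given there as a suitable initial value.

For fixed weights, much is now known. Zhao and Tan [4] proved that regularized multiplicative updates approach the set of stationary points. Xu and Yin [5] and Bolte et al. [6] proved whole-sequence convergence of bounded proximal block iterations by means of the Łojasiewicz inequality. Cohen and Leplat [7] studied the balance between factors that scale invariance imposes. These analyses use one objective that decreases throughout the run.

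Adaptive weights fit that pattern when they come from a single criterion. For one linear problem, the L-curve equation is the stationarity condition of Regińska's functional [9]. Ito et al. [10] extended this to several penalties that share one residual. Del Buono et al. [11] tune NMF penalties by a bilevel method. In Mirzal's rule, however, each weight responds to a different residual, and each entry of $\mathbf A-\mathbf{BC}$ contributes to two of them. We know of no function that decreases along his iteration, and of no earlier valid proof of joint convergence for this rule. Weak feedback into an objective can be handled by contraction when the objective is strongly convex [12], but eq. 1 is not even convex.

In this work we first show that Mirzal's sequence can have no limit point (theorem 1). We then prove joint convergence of a safeguarded version, with quantitative bounds (theorems 3 and 4). The objective and all $M+N$ weights of [1] are retained. The main new tool is an inequality that bounds the distance between two points by their stationarity residuals and one difference of objective values, uniformly as the slopes tend to zero. The use of generic perturbations is in the spirit of [13], and the counting of nearly critical values follows Yomdin [14]. For length bounds under a fixed objective, see Josz [15].

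Finally, we give a condition under which the limit is a corner in the geometric sense (theorem 5), and a reweighted variant that converges for all data and all slopes (theorem 6).

## II. TIKHONOV REGULARIZED NMF

Write $z=(\mathbf B,\mathbf C)$, with entries $z_p$, and let $S=M+N$. We call the rows and columns of $\mathbf A$ its *lines* and number them $i=1,\dots,S$. Let $\mathfrak a_m,\mathfrak b_m$ be the rows of $\mathbf A,\mathbf B$, and let $\mathbf a_n,\mathbf c_n$ be the columns of $\mathbf A,\mathbf C$. The solution size and the error of each line are

$$x_m=\|\mathfrak b_m\|^2,\quad e_m=\|\mathfrak a_m-\mathfrak b_m\mathbf C\|^2,\qquad x_{M+n}=\|\mathbf c_n\|^2,\quad e_{M+n}=\|\mathbf a_n-\mathbf B\mathbf c_n\|^2.$$

Thus $f=\frac14\sum_ie_i$. For parameters $\lambda=(\beta_1,\dots,\beta_M,\alpha_1,\dots,\alpha_N)\ge0$, the objective and its KKT conditions are

$$J_\lambda(z)=f(z)+\tfrac12\sum_i\lambda_ix_i(z), \tag{2}$$

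$$z\ge0,\qquad \nabla J_\lambda(z)\ge0,\qquad z\odot\nabla J_\lambda(z)=0. \tag{3}$$

Fix $\delta,\sigma>0$. For a row $b=\mathfrak b_m$, let $Q=\mathbf{CC}^T+\beta_m\mathbf I$, and let $v=bQ-\mathfrak a_m\mathbf C^T$ be the gradient. The update of [1] is

$$b_r\leftarrow b_r-\frac{\bar b_rv_r}{(\bar bQ)_r+\delta},\qquad \bar b_r=\begin{cases}b_r,&v_r\ge0,\\ \max(b_r,\sigma),&v_r<0.\end{cases} \tag{4}$$

A *sweep* applies this to all rows of $\mathbf B$, and then applies the transposed rule to all columns of $\mathbf C$, using the new $\mathbf B$. After each sweep, the parameters are set to

$$\lambda_i=\frac{\gamma_ie_i}{x_i+\delta}, \tag{5}$$

where the *slopes* $\gamma_i>0$ are given. Eq. 5 is the L-corner equation of [1]. We evaluate it at the new factors, as the code in [1] does. The printed algorithm evaluates the row errors before $\mathbf C$ is updated. The following theorem, proved in appendix A, applies to both versions.

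*Theorem 1:* Let $M\ge2$, let $\mathbf A$ have positive entries, and put $\chi=4\max_m\mathfrak a_m\cdot\mathfrak a_1$. Suppose that

$$\sigma\le\delta<\frac{(\min_i\gamma_i)(\min_{m,n}a_{mn})^2}{1+\chi}. \tag{6}$$

For every $R$ there are positive initial factors from which eq. 4 and 5, with $\lambda^0=0$, give $\|\mathbf B^k\|_F\asymp k^{1/3}$. For $R=1$ these initial factors include a nonempty open set.

With the default values $\sigma=\delta=10^{-9}$ and $\gamma_i=0.1$ of [1], eq. 6 covers every such matrix with entries in $[1,10]$ and $N\le10^4$. So theorems 9 and 12 of [1] fail for the prescribed initialization. The gap is that descent is proved there for fixed $\lambda$, and then used while $\lambda$ changes.

## III. A CONVERGENT ALGORITHM FOR TIKHONOV REGULARIZED NMF

Let $\mathbf A^0\ge0$ be any data matrix, and fix $0<\gamma_-<\gamma_+$. For

$$\theta=(u,\gamma)\in\Theta=(\tfrac12,2)^S\times(\gamma_-,\gamma_+)^S,$$

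we factorize the matrix with entries $a_{mn}=u_mu_{M+n}a^0_{mn}$. Our results hold for almost every $\theta$, so $u$ may be drawn as close to $(1,\dots,1)$ as desired. This rescaling preserves the zero pattern, the rank and the nonnegative rank.

The first safeguard is a floor $\varepsilon>0$ on the errors. For $0<t\le1$, define

$$w_i(z)=t\gamma_i\max(e_i(z),\varepsilon),\qquad \lambda_i(z)=\frac{w_i(z)}{x_i(z)+\delta}. \tag{7}$$

On every line with $e_i\ge\varepsilon$, this is eq. 5 with slope $t\gamma_i$.

The second safeguard is a ceiling $L$ on the entries. Choose $P>4\|\mathbf A^0\|_F$, put $\bar e=\max(\varepsilon,SR^2P^2)$, and take $L>0$ with

$$L^2\ge\max\Big\{4P,\ \delta,\ \frac{64RSP^2\gamma_+\bar e}{\gamma_-\varepsilon\delta}\Big\}. \tag{8}$$

The admissible points form the compact set

$$\mathcal Z=\{z:\ 0\le z_p\le L\ \ \forall p,\quad b_{mr}c_{rn}\le P\ \ \forall m,r,n\}.$$

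Any given nonnegative start is admissible once $P$ and $L$ are large enough. On $\mathcal Z$ we have $e_i\le\bar e$.

---

**Algorithm 1** The safeguarded iteration with slope factor $t$.

Take any $z^0\in\mathcal Z$ and $\lambda^0\ge0$. For $k=0,1,\dots$:

1. Update $\mathbf B$ by eq. 4 with parameters $\lambda^k$, and replace entries above $L$ by $L$.
2. Update $\mathbf C$ in the same way, using the new $\mathbf B$. This gives $z^{k+1}$.
3. Set $\lambda^{k+1}=\lambda(z^{k+1})$ by eq. 7.

---

**Algorithm 2** Automatic choice of $t$.

Fix $\Lambda,\tau>0$, and set $t=1$. Run algorithm 1 from $(z^0,\lambda^0)$. If at some iteration $k\ge1$

$$\sum_{j<k}\|z^{j+1}-z^j\|>\Lambda/t\qquad\text{or}\qquad f(z^k)>\min_{1\le j\le k}f(z^j)+\tau,$$

then halve $t$ and restart from $(z^0,\lambda^0)$ under the same rule.

---

Each iteration has the same order of cost as in [1].

*Theorem 2:* Both factor updates of algorithm 1 map $\mathcal Z$ into itself.

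*Proof:* By symmetry, consider $\mathbf B$. If $v_r\ge0$, then $v_r\le(\bar bQ)_r$, so the new entry lies in $[0,b_r]$. If $v_r<0$, the $r$-th row $\mathfrak c$ of $\mathbf C$ is nonzero, and

$$(\bar bQ)_r\ge\bar b_r\|\mathfrak c\|^2,\qquad -v_r\le\mathfrak a_m\cdot\mathfrak c-b_r\|\mathfrak c\|^2.$$

The new entry therefore lies between $b_r$ and $\|\mathfrak a_m\|/\|\mathfrak c\|$. Its product with any entry of $\mathfrak c$ is at most $P$. ∎

## IV. CONVERGENCE ANALYSIS

We write $X\lesssim Y$ if $X\le KY$, where $K$ may depend on $\theta$ and the fixed quantities above, but not on $t$, the initial values, or the points considered. Vector norms are Euclidean, and $v^+,v^-\ge0$ denote the positive and negative parts of a gradient $v$.

Put $\ell_i=\frac12\log(x_i+\delta)$. For a *frozen* vector $w\in\mathbb R^S$, define

$$\Psi_w(z)=f(z)+w\cdot\ell(z),\qquad g_w(z)=\|\sqrt z\odot\nabla\Psi_w(z)\|.$$

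Let $V(z)$ be $\nabla J_\lambda(z)$ evaluated at $\lambda=\lambda(z)$. It equals $\nabla\Psi_w(z)$ evaluated at $w=w(z)$. Set $g(z)=\|\sqrt z\odot V(z)\|$. The *KKT residual* $g(z)+\|V(z)^-\|$ vanishes exactly when eq. 3 holds with $\lambda=\lambda(z)$.

For two points of $\mathcal Z$, define

$$d(z,z')=\|e(z)-e(z')\|+t\|\ell(z)-\ell(z')\|,\qquad H(z,z')=\Psi_{w(z)}(z)-\Psi_{w(z)}(z').$$

By eq. 7,

$$\|w(z)-w(z')\|+|g_{w(z)}(z')-g(z')|\lesssim t\,d(z,z'). \tag{9}$$

The proof has four steps:

1. Each sweep decreases its own frozen objective.
2. For almost every $\theta$, the distance $d$ is controlled by $H$ and $g$.
3. The total decrease over any stretch of the run is then controlled by its two endpoints.
4. Nearly stationary points form boundedly many groups, and step 3 limits the number of visits to each.

### A. Facts from subanalytic geometry

*Definable* means globally subanalytic. Definability is preserved by first-order constructions, including infima and limits. All the functions above are definable jointly in $(z,z',t,\theta)$, because the logarithm is used only on a compact positive interval. We use the following known facts.

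**(F1)** [16] A definable set with empty interior is null and nowhere dense, and a countable definable set is finite. A definable family of nonempty sets has a definable selection. As $s\downarrow0$, a definable function of $s$ is eventually zero or asymptotic to $cs^a$, with $c\ne0$ and $a\in\mathbb Q$. In a definable family, only finitely many exponents $a$ occur.

**(F2)** (Puiseux's theorem with parameters [17].) Let $\varphi(t,\theta)$ be bounded and definable on $(0,1)\times U$, where $U$ is a ball. On a smaller ball and for small $t$, either $\varphi\equiv0$ or $\varphi=t^a\psi(t^{1/n},\theta)$. Here $a\ge0$, $n$ is a positive integer, and $\psi$ is analytic and nonvanishing up to and including $t=0$. In particular, $\partial_\theta\varphi=O(|\varphi|)$ as $t\downarrow0$. Also, $\varphi$ has an analytic limit $\varphi^\circ(\theta)$, and $\partial_\theta\varphi\to\partial_\theta\varphi^\circ$.

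**(F3)** In a definable family of subsets of a bounded set, the number of connected components is uniformly bounded, and the relation of lying in one component is definable. Two points of one component are joined in it by a path of uniformly bounded length. This is a standard consequence of definable triviality [16]: the paths can be taken from one definable family, so their coordinates have boundedly many monotone pieces.

**(F4)** (Łojasiewicz's inequality [18].) Let $F$ be analytic near a compact set, and let $v\in\mathbb R$. There are $c>0$ and $\mu\in(\frac12,1)$ such that $\|\nabla F\|\ge c|F-v|^\mu$ at all points of the set where $|F-v|$ is small enough.

We apply (F3) and (F4) in the coordinates $\zeta=\sqrt z$, in which the gradient of $\Psi_w$ has norm $2g_w$. We also need a standard rate estimate (compare [19]).

*Lemma 1:* Let $G_k\ge0$ and $0<\kappa<1$. If $T_k=\sum_{j\ge k}G_j^2$ is finite and $T_k=O(G_k^{1+\kappa})$, then $\sum_{j\ge k}G_j=O(k^{-\kappa/(1-\kappa)})$.

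*Proof:* We may assume that all $T_k$ are positive. With $q=2/(1+\kappa)>1$, we have $T_{k+1}\le T_k-cT_k^q$ for large $k$. Convexity gives $T_{k+1}^{1-q}\ge T_k^{1-q}+c(q-1)$, so $T_k=O(k^{-(1+\kappa)/(1-\kappa)})$. Now apply the Cauchy–Schwarz inequality on each block $[2^nk,2^{n+1}k)$ and sum over $n$. ∎

### B. The decrease in one sweep

*Lemma 2:* Let $0<t\le1$ and $k\ge1$. Then $J_{\lambda^k}(z^k)-J_{\lambda^k}(z^{k+1})=G_k^2$ for some $G_k\ge0$, and

$$H(z^k,z^{k+1})\ge G_k^2, \tag{10}$$

$$\|z^{k+1}-z^k\|+g(z^k)+\|V(z^k)^-\|\le K_0G_k \tag{11}$$

for a constant $K_0$. If an entry of $z^k$ exceeds $L/2$, then $t\lesssim G_k$.

*Proof:* Let $\Delta$ be the change in a row $b$. It vanishes where $\bar b_r=0$. On the other indices put $h_r=((\bar bQ)_r+\delta)/\bar b_r$, so that $h_r\gtrsim1$. Since $Q$ is symmetric and entrywise nonnegative, the estimate of [2] gives

$$\Delta Q\Delta^T\le\sum_{r,r'}Q_{rr'}\frac{\bar b_{r'}}{\bar b_r}\Delta_r^2\le\sum_rh_r\Delta_r^2.$$

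The ceiling can only shorten a step, so $v_r\Delta_r\le0$ and $h_r|\Delta_r|\le|v_r|$. The row therefore decreases $J_{\lambda^k}$ by at least

$$\tfrac12\sum_r|v_r\Delta_r|\ge\tfrac12\sum_rh_r\Delta_r^2.$$

Both $Q$ and $v$ are bounded. Hence $|\Delta_r|\gtrsim b_rv_r$ if $v_r>0$, and $|\Delta_r|\gtrsim|v_r|$ if $v_r<0$ and $b_r\le L/2$.

The same statements hold for $\mathbf C$. The gradient used in that update differs from the $\mathbf C$-part of $V=V(z^k)$ by $O(\|\mathbf B^{k+1}-\mathbf B^k\|)$. Consequently,

$$\|z^{k+1}-z^k\|\lesssim G_k,\qquad \sqrt{z^k_p}\,V_p^+\lesssim G_k,\qquad V_p^-\lesssim G_k\ \text{ if }z_p^k\le L/2. \tag{12}$$

Now suppose that column $r$ of $\mathbf B^k$ has an entry above $L/2$. Then $c_{rn}\le2P/L\le L/2$ for all $n$. The contributions of $f$ cancel in the following difference, and eq. 8 gives

$$\sum_mb_{mr}V^B_{mr}-\sum_nc_{rn}V^C_{rn}=\sum_m\beta_mb_{mr}^2-\sum_n\alpha_nc_{rn}^2\ge\frac{t\gamma_-\varepsilon}{8R}-\frac{4St\gamma_+\bar eP^2}{\delta L^2}\ge\frac{t\gamma_-\varepsilon}{16R}.$$

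By eq. 12,

$$\frac{t\gamma_-\varepsilon}{16R}+\sum_mb_{mr}(V^B_{mr})^-\le\sum_mb_{mr}(V^B_{mr})^++\sum_nc_{rn}(V^C_{rn})^-\lesssim G_k.$$

So $t\lesssim G_k$, and $V_p^-\lesssim G_k$ also holds at the large entries. Large entries of $\mathbf C^k$ are treated symmetrically. This proves eq. 11.

Finally, concavity of the logarithm gives

$$w_i(z^k)\big(\ell_i(z^{k+1})-\ell_i(z^k)\big)\le\tfrac12\lambda_i^k\big(x_i(z^{k+1})-x_i(z^k)\big),$$

which proves eq. 10. ∎

### C. A two-point inequality

*Lemma 3:* There is a null, nowhere dense set $\mathcal N\subset\Theta$ with the following property. For each $\theta\notin\mathcal N$ there is $K_1$ such that, for all sufficiently small $t$ and all $z,z'\in\mathcal Z$,

$$d(z,z')\le K_1\big(|H(z,z')|+g(z)+g(z')\big). \tag{13}$$

*Proof:* Let $m(t,\theta)$ be the infimum of $(|H|+g(z)+g(z'))/d$ over pairs with $d>0$. It is definable, so it has a limit in $[0,\infty]$ as $t\downarrow0$. Let $\mathcal N$ be the definable set on which this limit is zero. By (F1), it suffices to show that $\mathcal N$ contains no ball.

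Suppose that it does. Select definable points $z(t,\theta)$ and $z'(t,\theta)$ with $d>0$ and ratio below $m(t,\theta)+t$. For each $\theta$ in the ball,

$$|H|+g(z)+g(z')=o(d)\qquad(t\downarrow0). \tag{14}$$

Shrink the ball so that (F2) applies to the entries of $z$ and $z'$, to $H$, to each $e_i(z)$, and to each $\hat e_i=\max(e_i(z),\varepsilon)$. All asymptotic statements below are at a fixed $\theta$ in this ball.

Let $q_i=u_i\,\partial f/\partial u_i$, with the factors held fixed. This is the inner product of line $i$ of $\mathbf A-\mathbf{BC}$ with line $i$ of $\mathbf A$. Write $p\in i$ for the entries that make up $x_i$. Direct expansion gives, at every point,

$$e_i=q_i+\sum_{p\in i}z_p\partial_pf=q_i-w_i\big(1-\delta\exp(-2\ell_i)\big)+\sum_{p\in i}z_pV_p. \tag{15}$$

*Step 1: the limiting errors do not depend on $\gamma$.* Since $d$ is bounded, $g(z)\to0$. Also $V=\nabla f+O(t)$. So the limit $z^\circ(\theta)$ satisfies $z_p^\circ\,\partial_pf(z^\circ)=0$ for all $p$. Wherever $z_p^\circ=0$, nonnegativity gives $\partial_\theta z_p^\circ=0$.

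Hence only the explicit dependence on $\theta$ contributes to the derivative of the analytic function $F(\theta)=f(z^\circ(\theta))$. By eq. 15,

$$\partial_\gamma F=0,\qquad u_i\,\partial_{u_i}F=q_i(z^\circ)=e_i(z^\circ).$$

Thus $e_i(z^\circ)$ and $\hat e_i^\circ$ are independent of $\gamma$, and (F2) gives $\partial_\gamma\hat e_i\to0$. The total derivatives of $w_i=w_i(z(t,\theta))=t\gamma_i\hat e_i$ therefore satisfy

$$\partial_\gamma w=t\big(\operatorname{diag}(\hat e^\circ)+o(1)\big),\qquad \partial_uw=O(t), \tag{16}$$

where $\hat e_i^\circ\ge\varepsilon$.

*Step 2: differentiating $H$.* Let $\Delta$ denote the value at $z$ minus the value at $z'$, so that $H=\Delta f+w\cdot\Delta\ell$. By (F2) and eq. 14, $\partial_\theta H=o(d)$.

Since $\partial_\theta z_p=O(z_p)$, the chain-rule terms that pass through $z$ with $w$ frozen are $O(g(z))=o(d)$. By eq. 9, those that pass through $z'$ are $O(g(z')+td)=o(d)$. The remaining terms give

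$$(\partial_\gamma w)^T\Delta\ell=o(d),\qquad \Delta q_i/u_i+(\partial_{u_i}w)\cdot\Delta\ell=o(d).$$

By eq. 16, the first relation implies $t\Delta\ell=o(d)$. The second then implies $\Delta q=o(d)$.

*Step 3: the contradiction.* Subtract eq. 15 at the two points. This gives

$$\|\Delta e\|\lesssim\|\Delta q\|+\|\Delta w\|+t\|\Delta\ell\|+g(z)+g(z')=o(d).$$

Hence $d=o(d)$, although $d>0$. ∎

For the rest of this section, $\theta\notin\mathcal N$. In lemmas 4 and 5 we assume $t\le t_0$, where $t_0\le\frac12$ is decreased finitely many times, independently of the initial values.

### D. The decrease over many sweeps

Write $g_k=g(z^k)$.

*Lemma 4:* For $1\le j\le l$,

$$\sum_{k=j}^{l-1}G_k^2\lesssim|H(z^j,z^l)|+g_j^2+g_l^2,\qquad f(z^l)-f(z^j)\lesssim t. \tag{17}$$

*Proof:* Assume $j<l$, and put $\eta=1/(8K_1)$. Define $j=k_0<\dots<k_n=l$ as follows. Let $k_{i+1}$ be the first $k\in(k_i,l]$ with

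$$g_k\le\eta\,d(z^{k_i},z^k),$$

or $l$ if there is no such $k$. Denote the values of $w$ and $\ell$ at $z^{k_i}$ by $w^{[i]}$ and $\ell^{[i]}$. Set

$$d_i=d(z^{k_i},z^{k_{i+1}}),\qquad H_i=H(z^{k_i},z^{k_{i+1}}),\qquad D=\sum_{i<n}d_i.$$

For $k_i\le k<k_{i+1}$ we have $d(z^{k_i},z^k)\le g_k/\eta$. So $\|w(z^k)-w^{[i]}\|\lesssim tG_k$ by eq. 9 and 11. Also $\|\ell(z^{k+1})-\ell(z^k)\|\lesssim G_k$. By eq. 10, this sweep decreases $\Psi_{w^{[i]}}$ by at least $(1-O(t))G_k^2$. For small $t_0$, therefore,

$$H_i\ge\tfrac12\sum_{k_i\le k<k_{i+1}}G_k^2\ge0. \tag{18}$$

Write $H=H(z^j,z^l)$. Summation by parts gives

$$\sum_{i<n}H_i-H=\sum_{i=1}^{n-1}(w^{[i]}-w^{[i-1]})\cdot(\ell^{[i]}-\ell^{[n]}).$$

Here $\|w^{[i]}-w^{[i-1]}\|\lesssim td_{i-1}$ and $\|\ell^{[i]}-\ell^{[n]}\|\lesssim\min(1,D/t)$. Thus

$$\Big|\sum_{i<n}H_i-H\Big|\lesssim D\min(t,D). \tag{19}$$

At an interior breakpoint, $g_{k_i}\le\eta d_{i-1}$. Sum eq. 13 over consecutive breakpoints, and use $H_i\ge0$ and eq. 19:

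$$D\le K_1\big(|H|+O(t)D+g_j+g_l+2\eta D\big).$$

For small $t_0$, this gives $D\le2K_1(|H|+g_j+g_l)\lesssim1$.

Eq. 18 and 19 now yield $\sum_kG_k^2\lesssim|H|+D^2$, which proves the first claim because $H$ is bounded. They also yield $-H\lesssim tD\lesssim t$. Since $H=f(z^j)-f(z^l)+O(t)$, the second claim follows. ∎

### E. The sets of nearly stationary points

For $s\ge0$, let $\mathcal Z_s=\{z\in\mathcal Z:g(z)\le s\}$. Let $\omega(s,t)$ be the supremum of $|H(z,z')|$ over pairs in a common component of $\mathcal Z_s$, or zero if $\mathcal Z_s$ is empty. By (F3), $\omega$ is definable.

*Lemma 5:*

1. Any two points in one component of $\mathcal Z_s$ satisfy $d(z,z')\lesssim s$. Moreover, $\omega(s,t)\lesssim s$.
2. For each $t$, the pair $(e,\ell)$ takes finitely many values on $\mathcal Z_0$, and for all small $s$ every component of $\mathcal Z_s$ meets $\mathcal Z_0$.
3. There are $\kappa\in(0,1)$ and $a>0$, independent of $t$, such that $\omega(s,t)\le s^{1+\kappa}$ for $s\le t^a$.

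*Proof:* 1) Join $z$ to $z'$ in $\mathcal Z_s$ by a path of bounded length in the coordinates $\sqrt z$. Let $d^*$ be the maximum of $d(z,\cdot)$ on the path. By eq. 9, $g_{w(z)}\lesssim s+td^*$ along it. Integration gives $|H(z,\cdot)|\lesssim s+td^*$ along the path. Then eq. 13 gives $d^*\lesssim s+td^*$. For small $t_0$ we obtain $d^*\lesssim s$, and both claims follow.

2) By part 1 with $s=0$, the pair $(e,\ell)$ is constant on each of the finitely many components of $\mathcal Z_0$.

The components of $\mathcal Z_s$ are finitely many disjoint compact sets. So the minimum of $g$ on any one of them is a local minimum value of $g$ on $\mathcal Z$. Every local minimum value is the minimum of $g$ over the intersection of $\mathcal Z$ with a rational ball. These values thus form a countable definable set, which is finite. It suffices to take $s$ below all its positive elements.

3) Fix $t$, and let $s$ be small. Let $z,z'$ lie in one component of $\mathcal Z_s$, and choose $y\in\mathcal Z_0$ in that component. Part 1 and eq. 9 give $|H(y,z)|\lesssim s$ and $g_{w(y)}(z)\lesssim s$.

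By part 2, only finitely many functions $\Psi_{w(y)}$ and values $\Psi_{w(y)}(y)$ occur. So (F4) gives $H(y,z)=o(s)$ uniformly, and likewise for $z'$. Now

$$H(z,z')=H(y,z')-H(y,z)+(w(z)-w(y))\cdot(\ell(z)-\ell(z')),$$

and the last term is $O(d(z,y)\,d(z,z'))=O(s^2)$. Hence $\omega(s,t)=o(s)$ for each $t$.

By (F1), the nonzero germs of $\omega(\cdot,t)$ have finitely many leading exponents, and all of these exceed 1. Choose $1+\kappa\in(1,2)$ below all of them. Let $s_0(t)$ be the supremum of those $s_1\le1$ for which $\omega(s,t)\le s^{1+\kappa}$ on $[0,s_1]$. This function is positive and definable. By (F1), it exceeds some power $t^a$ for small $t$. ∎

### F. The convergence of the solution sequence

*Theorem 3:* Let $\mathbf A^0\ge0$ and $R$ be arbitrary. For every $\theta$ outside the null, nowhere dense set $\mathcal N$, there are $t_0,K,\nu>0$ such that algorithm 1 has the following properties for all $t\le t_0$, all $z^0\in\mathcal Z$ and all $\lambda^0\ge0$.

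1. The path length satisfies $\sum_k\|z^{k+1}-z^k\|\le K\log(1/t)$, and $(z^k,\lambda^k)$ converges to a point $(z^*,\lambda^*)$.
2. The limit satisfies the KKT conditions in eq. 3 and all $M+N$ equations
$$\lambda_i^*\,(x_i(z^*)+\delta)=t\gamma_i\max(e_i(z^*),\varepsilon). \tag{20}$$
The entries of $z^*$ are at most $L/2$, so the ceiling acts only finitely often.
3. For every $s>0$, at most $K/s$ of the iterates $z^1,z^2,\dots$ have KKT residual above $s$.
4. For $1\le j\le l$, $f(z^l)\le f(z^j)+Kt$.
5. $\|z^k-z^*\|+\|\lambda^k-\lambda^*\|=O(k^{-\nu})$, where the implied constant may depend on the run.

*Proof:* Let $I_s=\{k\ge1:s/2<G_k\le s\}$. By eq. 11, the corresponding iterates lie in $\mathcal Z_{K_0s}$. Take any $n$ of these indices whose iterates lie in one component, and apply lemma 4 between the first and the last. This gives

$$(n-1)s^2/4\lesssim\omega(K_0s,t)+s^2.$$

The number of components is bounded by (F3), so

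$$|I_s|\lesssim1+\omega(K_0s,t)/s^2. \tag{21}$$

The $G_k$ are uniformly bounded, so only powers of two $s\lesssim1$ need be considered. For these, lemma 5.1 gives $|I_s|\lesssim1/s$. Summing over the scales above a given threshold and using eq. 11 proves claim 3.

Eq. 21 also gives

$$\sum_{k\ge1}G_k\lesssim\sum_s\big(s+\omega(K_0s,t)/s\big).$$

There are $O(\log(1/t))$ scales with $K_0s>t^a$, and each contributes $O(1)$. By lemma 5.3, the other scales contribute a bounded geometric series. With eq. 11, this proves the length bound. The parameters converge because $\lambda(\cdot)$ is Lipschitz on $\mathcal Z$. This proves claim 1.

Since $G_k\to0$, claim 2 follows from lemma 2 and continuity. Claim 4 is contained in lemma 4.

For claim 5, take $k$ large. By lemma 5, the component of $\mathcal Z_{g_k}$ that contains $z^k$ also contains a point $y\in\mathcal Z_0$, and $d(z^k,y)\lesssim g_k\to0$. Since $(e,\ell)$ takes finitely many values on $\mathcal Z_0$, its values at $y$ and $z^*$ eventually agree. The function $H$ depends on its arguments only through $(e,\ell)$, so

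$$|H(z^k,z^*)|=|H(z^k,y)|\le g_k^{1+\kappa}.$$

Letting $l\to\infty$ in eq. 17 gives $\sum_{j\ge k}G_j^2\lesssim G_k^{1+\kappa}$. Lemma 1 and eq. 11 finish the proof, with $\nu=\kappa/(1-\kappa)$. ∎

The threshold $t_0$ need not be known.

*Theorem 4:* Let $\theta\notin\mathcal N$. The number of restarts of algorithm 2 is bounded independently of $z^0\in\mathcal Z$ and $\lambda^0\ge0$. The final run converges to a point that satisfies eq. 3 and 20, and

$$f(z^*)\le\inf_{k\ge1}f(z^k)+\tau.$$

*Proof:* By theorem 3, no restart occurs once $t\le t_0$, $K\log(1/t)\le\Lambda/t$ and $Kt\le\tau$. The final run, which may have $t>t_0$, never triggers either test. It therefore has finite length and satisfies the stated bound on $f$.

The functions $J_{\lambda^k}$, $k\ge1$, are uniformly Lipschitz on $\mathcal Z$, so $G_k^2\lesssim\|z^{k+1}-z^k\|\to0$. Lemma 2 holds for every $t\le1$, and by continuity it gives eq. 3 and 20. ∎

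If $\lambda^0=0$, the first sweep does not increase $f$, so $f(z^*)\le f(z^0)+\tau$. In particular, a start with $f(z^0)+\tau<f(0)$ cannot lead to the trivial solution $z^*=0$.

## V. DISCUSSION ON THE CONVERGENCE

### A. The shape of the L-curve at the limit

Eq. 5 is a tangency condition. At a corner, the curve should also lie on the correct side of its tangent. With $\mathbf C^*$ fixed, the L-curve of row $m$ consists of the points $(\log(x_m+\delta),\log e_m)$ at the minimizers of $e_m+\beta x_m$ over $b\ge0$, for $\beta>0$.

*Theorem 5:* There is a constant $K_2$ with the following property. Let $z^*\in\mathcal Z$ and $\lambda^*$ satisfy eq. 3 and 20, and let $e_m(z^*)\ge\varepsilon$. Suppose that the least eigenvalue $s$ of $\mathbf C^*\mathbf C^{*T}$ satisfies $s^2>K_2t$. Then the whole L-curve of row $m$ lies above the line of slope $-t\gamma_m$ through its point at $\beta_m^*$, and touches the line only at that point. The same holds for columns.

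*Proof:* Drop the index $m$. In the variables $(x,e)$, the line is the graph of

$$\varphi(x)=e^*\Big(\frac{x^*+\delta}{x+\delta}\Big)^{t\gamma}.$$

We have $\varphi'(x^*)=-\beta^*$ and $\varphi''\lesssim t$ on $[0,\infty)$. For $b\ge0$, the KKT conditions give

$$e(b)\ge e^*-\beta^*(x(b)-x^*)+s\|b-b^*\|^2.$$

A minimizer $b$ on the curve satisfies $(\mathfrak a-b\mathbf C^*)\cdot b\mathbf C^*=\beta\|b\|^2\ge0$. So $\|b\mathbf C^*\|\le P$ and $\|b\|^2\le P^2/s$. The same is true of $b^*$, and hence $(x(b)-x^*)^2\le4P^2\|b-b^*\|^2/s$. Taylor's formula now gives

$$e(b)-\varphi(x(b))\ge(s-K_2t/s)\|b-b^*\|^2.\qquad∎$$

The eigenvalue condition follows from a good fit. Let $\rho$ be the Frobenius distance from $\mathbf A$ to the matrices of rank below $R$, and fix $\eta>0$. Suppose that $\|\mathbf A-\mathbf B^k\mathbf C^k\|_F\le\rho-\eta$ for some $k\ge1$. For small $t$, theorem 3.4 shows that the $R$-th singular value of $\mathbf B^*\mathbf C^*$ is at least $\eta/2$. Both factors are bounded, so $s\gtrsim\eta^2$. Theorem 5 then applies to every line with $e_i\ge\varepsilon$, once $t$ is small in terms of $\eta$.

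### B. Keeping the slopes fixed

Algorithm 2 keeps the scaling of the data and may reduce the slopes. One can instead keep the slopes and let the iteration choose the scaling. This changes the objective, but needs neither a perturbation nor a ceiling.

Put $E=\mathbf A-\mathbf{BC}$, $\pi_i=(x_i+\delta)^{\gamma_i}$, $\mathbf D_1=\operatorname{diag}(\sqrt{\pi_m})$ and $\mathbf D_2=\operatorname{diag}(\sqrt{\pi_{M+n}})$. Define

$$\rho_m=\sum_n\pi_{M+n}(E_{mn}^2+\varepsilon),\qquad \rho_{M+n}=\sum_m\pi_m(E_{mn}^2+\varepsilon),\qquad \lambda_i=\frac{\gamma_i\rho_i}{x_i+\delta}.$$

Update $\mathbf B$ by eq. 4, with $(\mathbf A,\mathbf C)$ replaced by $(\mathbf{AD}_2,\mathbf{CD}_2)$. Recompute the quantities above. Then update $\mathbf C$, with $(\mathbf A,\mathbf B)$ replaced by $(\mathbf D_1\mathbf A,\mathbf D_1\mathbf B)$, and recompute them again.

*Theorem 6:* For every $\mathbf A\ge0$, all positive slopes and every $z^0\ge0$, this iteration has finite length and converges at a polynomial rate. At the limit, $(\mathbf D_1\mathbf B,\mathbf{CD}_2)$ satisfies eq. 3 for the data $\mathbf D_1\mathbf{AD}_2$. Its sizes $\tilde x_i$ and errors $\tilde e_i$ satisfy

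$$\lambda_i(\tilde x_i+\pi_i\delta)=\gamma_i(\tilde e_i+\varepsilon_i),$$

where $\varepsilon_m=\varepsilon\pi_m\sum_n\pi_{M+n}$ and $\varepsilon_{M+n}=\varepsilon\pi_{M+n}\sum_m\pi_m$.

*Proof:* We use a two-sided version of Regińska's functional [9], together with the argument of [20]. Let

$$\Phi=\sum_m\pi_m\rho_m=\sum_n\pi_{M+n}\rho_{M+n}.$$

The update of row $m$ decreases the quadratic $\rho_m+\beta_mx_m$, as in lemma 2. Let $\Delta$ denote the change in this update. By concavity,

$$\Delta\log(\pi_m\rho_m)\le\Delta(\rho_m+\beta_mx_m)/\rho_m\le0.$$

The same holds for columns, so $\Phi$ is nonincreasing. Since $\varepsilon\pi_m\pi_{M+n}\le\Phi$ and $\pi_i\ge\delta^{\gamma_i}$, the iterates are bounded. All $\pi_i$ and $\rho_i$ then lie between positive constants, and $\Phi$ decreases by at least a fixed multiple of the decrease of the quadratics.

With $\beta_m$ frozen, we also have $\nabla_{\mathfrak b_m}\Phi=\pi_m\nabla_{\mathfrak b_m}(\rho_m+\beta_mx_m)$, and similarly for columns. Put $G_k^2=\Phi(z^k)-\Phi(z^{k+1})$. The proof of eq. 12, now without a ceiling, gives

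$$\|z^{k+1}-z^k\|+\|\sqrt{z^k}\odot\nabla\Phi(z^k)\|+\|\nabla\Phi(z^k)^-\|=O(G_k).$$

By (F4), $\sum_{j\ge k}G_j^2=O(G_k^{1/\mu})$. Lemma 1 gives finite length and the rate, and the limit is a KKT point of $\Phi$.

The gradient of eq. 2 for the scaled problem, in line $i$, is the gradient of $\Phi$ in that line divided by $2\sqrt{\pi_i}$. This proves eq. 3. The parameter equations follow from $\tilde x_i=\pi_ix_i$ and $\tilde e_i+\varepsilon_i=\pi_i\rho_i$. ∎

### C. What is not proved

The constants in theorem 3 are not explicit, and $t_0$ may be very small. For a particular $\mathbf A^0$, the set $\mathcal N$ may contain the unperturbed choice of $\theta$. We do not know whether algorithm 1 converges for every $\theta$ at $t=1$. The limits are KKT points and need not be global minimizers.

## VI. CONCLUSION

The algorithm of [1] can diverge from its prescribed initial parameter values. With a floor on the errors, an eventually inactive ceiling, and an automatically chosen slope factor, the factors and all $M+N$ parameters converge together. This holds for almost every choice of slopes and almost every diagonal rescaling of every nonnegative matrix. Two-point control of the frozen objectives takes the place of a Lyapunov function, and for small slopes it also gives length, rate and iteration bounds.

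## APPENDIX A
## PROOF OF THEOREM 1

First let $R=1$, with factors $b\in\mathbb R^M$ and $c\in\mathbb R^N$. In this appendix, a superscript $+$ denotes the value after a sweep. Eq. 4 updates each entry $y$ by a convex combination:

$$y^+=\mu y+(1-\mu)\hat y,\qquad \mu=\frac{\delta}{\bar yh+\delta}.$$

For $y=b_m$, we have $h=\|c\|^2+\beta_m$ and $\hat y=\mathfrak a_m\cdot c/h$. For $y=c_n$, we have $h=\|b^+\|^2+\alpha_n$ and $\hat y=\mathbf a_n\cdot b^+/h$. In particular, positivity is preserved.

Put $T=b_1$ and $E=\mathfrak a_1-Tc$. We show that, for $T\ge T_0$ with $T_0$ large, the sweeps preserve

$$0<Tb_m\le\chi\quad(m\ge2),\qquad \|E\|\le T^{-3/2}. \tag{22}$$

All estimates are uniform on this region as $T\to\infty$. We start in the nonempty open set where $T>T_0+1$, $0<Tb_m<\chi/4$ for $m\ge2$, and $\|E\|<T^{-3/2}$.

Under eq. 22, $Tc\to\mathfrak a_1$, and the residual of each row $m\ge2$ tends to $\mathfrak a_m$. By eq. 5 and 6, the parameters used after the first sweep satisfy

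$$\beta_1=O(T^{-5}),\qquad \beta_m\ge1\ \ (m\ge2),\qquad \alpha_n=O(1),\qquad a_{1n}\alpha_n\ge\chi\sum_{m\ge2}a_{mn}+\xi \tag{23}$$

for a constant $\xi>0$.

*The entry $T$.* Its gradient is $-E\cdot c+\beta_1T$, so

$$T^+-T=\frac{T\,(E\cdot c-\beta_1T)}{\delta+o(1)}=O(T^{-3/2}). \tag{24}$$

Hence $E'=\mathfrak a_1-T^+c=O(T^{-3/2})$. This estimate, with the bound on $b_m^+$ below, shows that eq. 23 also holds if the row errors are evaluated before $c$ is updated.

*The entries $b_m$, $m\ge2$.* In the first sweep, $\bar b_m\le\sigma\le\delta$, so $b_m^+\le b_m+\mathfrak a_m\cdot c$. Thus $T^+b_m^+\le\chi/2+o(1)$.

In later sweeps, $h\ge1$ and $T\hat b_m\le\chi/3$. If $Tb_m\le\chi/2$, then $Tb_m^+\le\chi/2$. Otherwise $b_m-\hat b_m\ge b_m/3$ and $1-\mu\ge b_m/(b_m+\delta)$, so $b_m^+\le(1-\xi'/T)b_m$ for a constant $\xi'>0$. Since $T^+/T=1+O(T^{-5/2})$, both cases give $T^+b_m^+\le\chi$.

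*The entries $c_n$.* Here $\mu=O(1/T)$, and

$$E_n^+=\mu E_n'+(1-\mu)\,\frac{a_{1n}\big(\alpha_n+\sum_{m\ge2}(b_m^+)^2\big)-T^+\sum_{m\ge2}a_{mn}b_m^+}{\|b^+\|^2+\alpha_n}.$$

The first term is $O(T^{-5/2})$ and the second is $O(T^{-2})$, so eq. 22 is preserved. From the second sweep on, eq. 23 shows that every $E_n^+$ is positive and of exact order $T^{-2}$.

The first two sweeps change $T$ by less than 1 in total. From the third sweep on, eq. 24 shows that $T^+-T$ is positive and of exact order $T^{-2}$. The induction therefore continues indefinitely, and $(T^+)^3-T^3$ stays between two positive constants. Thus $\|\mathbf B^k\|_F\asymp k^{1/3}$.

For general $R$, start with every column of $\mathbf B$ equal to $b/\sqrt R$ and every row of $\mathbf C$ equal to $c/\sqrt R$. This symmetry is preserved. The pair $(b,c)$ follows the rank-one iteration with $(\sigma,\delta)$ replaced by $(\sqrt R\sigma,\sqrt R\delta)$ in eq. 4, and with eq. 5 unchanged. The argument above used only $0<\sigma\le\delta$ about the constants in eq. 4, so it still applies. ∎
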